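# Synchronizing to Finite-State Sources with a Finite Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory an observer needs in order to synchronize to an $N$-state $\epsilon$-machine with arbitrarily small error. For a nonexact machine, no classical memory of fixed size is enough. We show that a quantum memory of dimension $2N$ always suffices, and that for some machines nothing smaller does. When every state can emit every symbol, we also determine when the least conceivable dimension $N$ suffices: exactly when the minimal images of the transition graph are pairwise disjoint. In particular, one qubit suffices for every two-state machine.

## I. Introduction

Travers and Crutchfield [1, 2] proved that an observer synchronizes to any finite-state $\epsilon$-machine exponentially fast, whether or not the machine is exact. Their observer retains its entire belief distribution. Here we fix the size of the observer's memory and ask whether its long-run error can still be made arbitrarily small. Classically, this is possible only for exact machines. With a quantum memory it is always possible. We call the least sufficient dimension $D(M)$ and prove that $N\le D(M)\le 2N$, with both ends attained by nonexact machines.

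The closest earlier work concerns coins. Hellman and Cover [3] showed that a classical memory of fixed size cannot distinguish two coins with arbitrarily small error. Aaronson and Drucker [4] evaded the Hellman–Cover bound by using a qubit as an analog counter, and our $2N$ construction adapts their idea. (See Ref. [5] for a limitation of such automata.) Quantum memory advantages are also known for classifying words from a known initial state [6], and for communicating a machine state already known to a sender [7]. Our observer, by contrast, must discover a moving state. The main new results are a construction that needs no counter, and two lower bounds showing when additional memory is unavoidable.

Section II gives definitions and settles the classical case. Section III describes the mechanism informally. Section IV constructs two quantum observers. Section V proves a flux estimate for sequences of quantum channels. Section VI applies it to obtain the main result, the Synchronization Dimension Theorem. Section VII draws some consequences, and Sec. VIII lists open questions.

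## II. Background

### A. Machines

**Definition 1.** An *$\epsilon$-machine* $M$ has a set $\mathcal S$ of $N\ge2$ states and a finite alphabet. In state $s$ it emits $x$ with probability $p(x|s)$ and moves to a determined state $sx$. Its graph is strongly connected, and distinct states give different probabilities to some word.

The states and outputs are denoted $S_L$ and $X_L$, and $S_0$ has the stationary distribution $\pi$. We write $sw$ for the state reached from $s$ on the word $w$. The machine is *exact* if some word it generates has only one possible final state [1, 2]. Its entropy rate, in nats, is
$$h_\mu=-\sum_{s,x}\pi_s\,p(x|s)\ln p(x|s).$$

**Definition 2.** $M$ is *complete* if $p(x|s)>0$ for all $s$ and $x$. Its *rank* is then $r=\min_w|\mathcal Sw|$. The sets $\mathcal Sw$ of size $r$ are its *minimal images*, and $\nu$ denotes their number.

Every word maps each minimal image bijectively onto a minimal image. By strong connectivity, the minimal images cover $\mathcal S$. Thus $r\nu\ge N$, with equality exactly when they are pairwise disjoint.

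*Examples.* Each graph below may carry any positive probabilities that make its states distinct.

- The Alternating Biased Coin machine of Ref. [2] has two states, which every symbol exchanges. Here $r=2$ and $\nu=1$.
- The *fork machine* has states $a,b,c$. Symbol $0$ sends them to $a,a,c$ and symbol $1$ sends them to $c,c,b$. Its minimal images are $\{a,c\}$ and $\{b,c\}$.
- The *$k$-grid machine* has state set $\{1,\dots,k\}^2$. Its symbols are the triples $x=(c,g_1,g_2)$, with $c\in\{1,2\}$ and $g_1,g_2$ in the alternating group $\mathrm{Alt}(k)$. They act by $(i_1,i_2)x=(g_1i_c,\,g_2i_c)$. Every nonempty word acts as some symbol does, so $r=k$.

### B. Observers

**Definition 3.** An *observer of dimension $d$* consists of an initial density matrix $\omega$ on $\mathbb C^d$, a quantum channel $\Phi_x$ for each symbol, and a measurement $(\Pi_s)_{s\in\mathcal S}$, where $\Pi_s\geq0$ and $\sum_s\Pi_s=1$. Its error at time $L$ is
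$$\mathrm{err}_L=1-\mathbb E\operatorname{Tr}\big[\Pi_{S_L}\Phi_{X_{L-1}}\circ\dots\circ\Phi_{X_0}(\omega)\big].$$
Its *error* is the Cesàro limit of $\mathrm{err}_L$. It is *classical* if its memory is a $d$-valued variable updated by stochastic matrices.

The limit exists because $\mathrm{err}_L$ is an affine function of the $L$th power of a power-bounded matrix. The observer knows $M$ but has no clock.

**Definition 4.** The *synchronization dimension* $D(M)$ is the least $d$ for which observers of dimension $d$ achieve arbitrarily small error.

Given $S_L=s$, the guess is right with probability at most $\operatorname{Tr}\Pi_s$. Hence $\mathrm{err}_L\ge(N-d)\min_s\pi_s$, and
$$D(M)\ge N.\tag{1}$$

Call an observer *forgetful* if at each step, with a fixed positive probability, it resets its memory to a fixed positive definite state.

**Lemma 1.** *Any observer can be made forgetful at an arbitrarily small cost in error, and a classical one remains classical. For a forgetful observer, $\mathrm{err}_L$ converges to a limit independent of the initial memory state, even if that state depends on $S_0$.*

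*Proof.* Reset with probability $\kappa$ to $\omega'=(1-\kappa)\omega+\kappa1/d$. Conditioning on the last reset shows that the new error converges to $\sum_t\kappa(1-\kappa)^t\mathrm{err}_t(\omega')$, whatever the start. As $\kappa\to0$, this tends to the original Cesàro limit. ∎

The classical case follows from the spanning-tree method of Leighton and Rivest [8].

**Proposition 1.** *If $M$ is exact, a classical observer with $N$ states has error zero. If $M$ is nonexact, the error of $d$-state classical observers is bounded away from zero for each $d$.*

*Proof.* In the exact case, keep a candidate $t$. Replace it by $tx$ if $p(x|t)>0$, and redraw it uniformly otherwise. Each occurrence of a synchronizing word makes the candidate right with probability at least $1/N$, and a right candidate stays right.

In the nonexact case, let $\lambda$ and $v$ be the Perron eigenvalue and right eigenvector of the matrix counting edges. Give the graph new probabilities $p'(x|s)=v_{sx}/(\lambda v_s)$. All paths of equal length now have comparable probabilities. Every word has at least two possible final states, so under $p'$ any guess based on the output fails with probability at least some $c>0$.

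For a forgetful classical observer, source and memory form an irreducible chain on $Nd$ states. Passing between $p$ and $p'$ changes its transition probabilities by at most a factor $C=C(M)$. By the Markov chain tree theorem, its stationary probabilities are ratios of polynomials of degree $Nd-1$ in these, with nonnegative coefficients. The error under $p$ is therefore at least $cC^{-2Nd}$. Lemma 1 extends this to all classical observers. ∎

## III. An Intuitive Picture

An observer that follows a candidate state through a nonexact machine may be trapped on a path that never meets the true one. To escape, it must occasionally switch paths. It must also leave a wrong path far more readily than the right one.

Interference makes this possible. Let each symbol contribute a small *amplitude* for switching, with mean zero on the right path and nonzero mean on a wrong path. After $n$ steps the switching probabilities are of relative order $n$ and $n^2$. One extra qubit can store the amplitude, giving dimension $2N$.

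With only $N$ dimensions, the amplitude must be stored as coherence between competing candidates. We will see that this works for the candidates in one minimal image. In the fork machine, however, $c$ competes with both $a$ and $b$. Merging $a$ and $b$ leaves orthogonal records in the environment, and the record left by $c$ cannot agree with both. So coherence is lost. The lower bounds show that no other use of the memory can make up for this loss.

## IV. Two Quantum Observers

Call $(s,t)$ *locked* if every word $w$ generated from $s$ can be generated from $t$, with $sw\ne tw$. The next lemma is essentially the pair-chain analysis of Berlinkov [9].

**Lemma 2.** *Let $(s,t)$ be locked, let $S_0=s$, and put $T_L=tX_0\cdots X_{L-1}$. Almost surely,*
$$\frac1L\sum_{i<L}\ln\frac{p(X_i|S_i)}{p(X_i|T_i)}\longrightarrow\lambda_C>0,$$
*where $C$ is the recurrent class entered by the chain $(S_L,T_L)$.*

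*Proof.* By the ergodic theorem, the limit is the stationary average over $C$ of the relative entropy between the two next-symbol distributions. If it vanished, these would agree throughout $C$. The two states of any pair in $C$ would then give every word the same probability. ∎

Both observers run in *epochs*, each beginning with a definite candidate. We use two elementary facts about them.

First, let $Z_n$ be a sum of $n$ uniformly bounded terms, with $Z_n/n\to\zeta$ almost surely. If $\tau$ is an independent geometric time with parameter $\kappa$, then
$$\kappa^2\,\mathbb EZ_\tau^2\to2\,\mathbb E\zeta^2\qquad(\kappa\to0).\tag{2}$$

Second, suppose an epoch turns any right candidate wrong with probability at most $a$, and any wrong candidate right with probability at least $b$. Balancing the two flows shows that the long-run fraction of epochs that begin wrong is at most $a/b$.

**Proposition 2.** *For every $\epsilon$-machine, $D(M)\le2N$.*

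*Proof.* The memory holds a classical candidate $t$, which is the guess, and a qubit that starts each epoch in $|0\rangle$. On reading $x$ with $p(x|t)>0$, rotate the qubit through the angle $\eta(-\ln p(x|t)-h_\mu)$ and replace $t$ by $tx$. If $p(x|t)=0$, redraw $t$ uniformly. Then, with probability $\kappa\le1/2$, end the epoch: measure the qubit, redraw $t$ if the result is $1$, and reset the qubit.

Write $\eta Z_n$ for the angle accumulated in $n$ steps. There are three kinds of initial pair $(s,t)$.

*Case (i): $s=t$.* Here $Z_n/n\to0$. The candidate is right throughout the epoch, and it becomes wrong at the end with probability at most $\eta^2\mathbb EZ_\tau^2$.

*Case (ii): $(s,t)$ is locked.* Here $Z_n/n\to\lambda_C>0$. The candidate is corrected with probability $N^{-1}\mathbb E\sin^2(\eta Z_\tau)$, which is asymptotic to $N^{-1}\eta^2\mathbb EZ_\tau^2$ as $\eta\to0$.

*Case (iii): any other pair.* Some word of length at most $N^2$ generated from $s$ either merges the pair or forces a redraw. The probability of correction is therefore bounded below, independently of $\eta$ and $\kappa$.

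Epoch lengths are independent of their starting pairs, so the error is at most $a/b$. Let $\eta\to0$ and then $\kappa\to0$. By Eq. (2), $a/b\to0$. ∎

**Proposition 3.** *For every complete $\epsilon$-machine, $D(M)\le r\nu$.*

*Proof.* We first choose a test statistic and then build it into the channels.

*The statistic.* Consider ordered pairs of distinct states that lie in a common minimal image. These pairs are locked. They are also recurrent. Indeed, if $a,b\in I=\mathcal Sw'$, then for any $w$ the word $ww'$ permutes $I$, so some power of it fixes $(a,b)$. Reversing the pairs of a class $C$ gives a class $C'$. For $(a,b)\in C$ put
$$v(a,b,x)=\frac{\lambda_C-\lambda_{C'}-2\ln[p(x|a)/p(x|b)]}{\lambda_C+\lambda_{C'}}.$$
Then $v(b,a,x)=-v(a,b,x)$. Let $a_i,b_i$ be the paths from $a,b$ under the output, and let
$$Z_n(a,b)=\sum_{i<n}\big(1+v(a_i,b_i,X_i)\big).$$
By Lemma 2 and antisymmetry,
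$$\frac{Z_n(a,b)}n\to\begin{cases}0&\text{if }S_0=a,\\2&\text{if }S_0=b.\end{cases}\tag{3}$$

*The observer.* The memory holds a minimal image $I$ classically, together with a quantum register with orthonormal basis $\{|a\rangle:a\in I\}$. The guess is a measurement in this basis.

Let $\Omega$ have zeros on the diagonal and ones elsewhere. For small $\eta$, put $\Gamma=1+\eta\Omega$ and $\psi_a=\Gamma^{1/2}|a\rangle$. The $\psi_a$ are nearly orthogonal unit vectors. Let $\beta=\kappa/(2-2\kappa)$, and let $B_x$ be the real antisymmetric matrix with $\langle b|B_x|a\rangle=\beta v(a,b,x)$ for $b\neq a$. On reading $x$, apply the channel with Kraus operators
$$K_x=e^{\eta B_x}(1-\kappa\Gamma^{-1})^{1/2},\qquad J_b=\sqrt\kappa\,\Gamma^{1/2}|b\rangle\langle b|\Gamma^{-1/2}\quad(b\in I).$$
This preserves the trace because $\sum_bJ_b^\dagger J_b=\kappa\Gamma^{-1}$. Then replace $I$ by $Ix$ and relabel each $|a\rangle$ as $|ax\rangle$.

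An epoch ends when a jump $J_b$ occurs, which leaves the register in the state $\psi_{bx}$. Once a word of rank $r$ has appeared, $I$ contains the true state forever. We may therefore assume that it does.

*The error.* In the basis $(\psi_a)$, the matrix of $K_x$ is
$$\Gamma^{-1/2}e^{\eta B_x}(\Gamma-\kappa)^{1/2}=\sqrt{1-\kappa}\,\big(1+\eta(B_x+\beta\Omega)+O(\eta^2)\big).$$
Hence $n$ steps without a jump take $\psi_a$ to
$$(1-\kappa)^{n/2}\Big[\psi_{a_n}+\eta\beta\sum_{b\ne a}Z_n(a,b)\psi_{b_n}+O\big(\eta^2n^2(1+C\eta)^n\big)\Big].$$
From a vector $\sum_bc_b\psi_b$, the jump $J_b$ has probability $\kappa|c_b|^2$. Fix $\kappa$ and let $\eta\to0$. By dominated convergence, the epoch ends on the path from $b\ne a$ with probability
$$\eta^2\beta^2\big(\mathbb EZ_\tau(a,b)^2+o(1)\big).$$
Likewise, the mean length of every epoch tends to $1/\kappa$, and the expected total error during an epoch that begins right tends to zero. As $\eta\to0$, the error is thus asymptotically at most the ratio of the two switching probabilities. By Eqs. (2) and (3), this ratio vanishes as $\kappa\to0$. ∎

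## V. Flux Balance

Observers with vanishing error may use many time scales, so the lower bounds need more than a fixed order of perturbation theory. The estimate below holds for any convergent sequence of channels. Its first step is the usual elimination of fast modes; compare Refs. [10, 11].

Let $\mathcal T(X)=\sum_jK_jXK_j^\dagger$ be a sequence of channels on a finite-dimensional space $\mathcal H$, with a fixed number of Kraus operators and with stationary states $\rho$. We suppress the sequence index and assume $K_j\to K_j^0$ and $\rho\to\rho^0$. The notation $x\lesssim y$ means that $x\le Cy$ eventually. Matrix norms are Hilbert–Schmidt norms.

A subspace is *minimal* if it is a minimal nonzero subspace invariant under all the $K_j^0$. Two such subspaces are *isomorphic* if some linear bijection between them commutes with the $K_j^0$. The sum of an isomorphism class is a *sector*, and $\mathcal R$ denotes the sum of all sectors. We use the standard structure theory of channels [12, 13]:

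- $\mathcal R$ is an orthogonal direct sum of minimal subspaces and contains the support of every stationary state of $\mathcal T^0$. The map induced on $\mathcal H/\mathcal R$ has spectral radius less than $1$.
- On $\mathcal R$, the solutions of $Y=\sum_jK_j^{0\dagger}YK_j^0$ are exactly the operators commuting with every $K_j^0$. They form a $*$-algebra $\mathcal N$, with one summand $M_n(\mathbb C)$ for each sector of multiplicity $n$.

Call the composition factors of $\mathcal H/\mathcal R$ *transient*. For two composition factors $V,V'$ of $\mathcal H$, consider the map
$$X\mapsto\sum_jK_j^0|_V\,X\,(K_j^0|_{V'})^\dagger.\tag{4}$$
If either factor is transient, this has spectral radius less than $1$, by Cauchy–Schwarz. If the factors belong to different sectors, it has no eigenvalue $1$, by the second fact above.

Let $\mathfrak A$ be the algebra of sequences given by polynomials in the $K_j$ of bounded degree with convergent coefficients. We record four of its properties.

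**(A1)** Procesi [14] showed that there is an $n_0$, depending only on $\dim\mathcal H$, with the following property. Every product of matrices is a combination of products of at most $n_0$ of them, with coefficients that are universal polynomials in traces of products. Define
$$\|P\mathfrak AQ\|^2=\sum_{|w|\le n_0}\|PK_wQ\|^2,$$
where $K_w$ is a product of Kraus operators, possibly empty. Then $\|PaQ\|\lesssim\|P\mathfrak AQ\|$ for each $a\in\mathfrak A$, uniformly in $P$ and $Q$.

**(A2)** Since $K_j\rho K_j^\dagger\le\rho$, we have $a\rho a^\dagger\lesssim\rho$ for each $a\in\mathfrak A$.

**(A3)** If $a\in\mathfrak A$ and $\varphi$ is holomorphic near the spectrum of the limit $a^0$, then $\varphi(a)\in\mathfrak A$. This follows from Cauchy's formula and the Cayley–Hamilton theorem. By the density theorem, $a^0$ can be prescribed arbitrarily on nonisomorphic composition factors. Taking spectral projections, we obtain mutually annihilating idempotents in $\mathfrak A$ whose limits have any prescribed disjoint sums of sectors as ranges.

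**(A4)** Let $e,b\in\mathfrak A$, with $e$ idempotent and $b^0$ the identity on the range of $e^0$. Then $e=ebc$ for some $c\in\mathfrak A$. Indeed, $ebe\to e^0$, so (A3) supplies an inverse of $ebe$ on the range of $e$. Consequently,
$$\|e\mathfrak AQ\|\lesssim\|b\mathfrak AQ\|,\qquad\|P\mathfrak Ae\|\lesssim\|P\mathfrak Ab\|,\qquad\|P\mathfrak Ae\rho^{1/2}\|\lesssim\|P\mathfrak Ab\rho^{1/2}\|.$$

Now fix a sector $E$, and let $F$ be the sum of the other sectors. Choose idempotents $e,f$ for them as in (A3), and put
$$\theta=\|f\mathfrak Ae\|,\qquad\mu=\|e\rho^{1/2}\|.$$
Thus $\theta\to0$ measures the amplitude for leaving $E$, and $\mu^2$ measures the weight of $E$.

**Lemma 3.** *If $\|f\mathfrak Ae\rho^{1/2}\|\gtrsim\theta\mu$, then $\|e\mathfrak Af\rho^{1/2}\|\gtrsim\theta\mu$.*

*Proof.* Suppose instead that, along a subsequence, $\theta\mu>0$ and $\|e\mathfrak Af\rho^{1/2}\|=o(\theta\mu)$. We pass to further subsequences as needed. Define the idempotent maps
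$$\mathcal Q(X)=X-eXe^\dagger-fXf^\dagger,\qquad\mathcal Q'(X)=(1-f)X(1-f)^\dagger-eXe^\dagger.$$
A composition series makes $\mathcal T^0$ block triangular, with diagonal blocks (4). On each factor, $e^0$ and $f^0$ act as $0$ or $1$. Hence, in the limit:

1. $\mathcal Q\mathcal T$ has no eigenvalue $1$.
2. The compression of $\mathcal T$ by $X\mapsto fX(1-f)^\dagger$ has no eigenvalue $1$.
3. $\mathcal Q'\mathcal T\mathcal Q'$ has spectral radius less than $1$.

*Step 1: The balance equation.* By item 1 and Cayley–Hamilton, $\mathcal G=(1-\mathcal Q\mathcal T)^{-1}$ is a finite sum of maps $X\mapsto aXb^\dagger$ with $a,b\in\mathfrak A$. Put $\rho'=\mathcal G(e\rho e^\dagger)$ and $\rho''=\mathcal G(f\rho f^\dagger)$. Stationarity gives $\rho=\rho'+\rho''$. Also $e\rho'e^\dagger=e\rho e^\dagger$, $f\rho'f^\dagger=0$, and $\mathcal Q\rho'=\mathcal Q\mathcal T\rho'$. Therefore
$$\mathcal T\rho'-\rho'=\Theta_{\rm out}-\Theta_{\rm in},\qquad\Theta_{\rm out}=f\mathcal T(\rho')f^\dagger,\quad\Theta_{\rm in}=e\mathcal T(\rho'')e^\dagger.\tag{5}$$
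By (A1), $\Theta_{\rm out}=O(\theta^2\mu^2)$ and $\Theta_{\rm in}=o(\theta^2\mu^2)$. Taking traces gives $\operatorname{Tr}\Theta_{\rm out}=o(\theta^2\mu^2)$.

*Step 2: Rescaling.* Give $\mathcal H$ the Hilbert norm
$$\|v\|_*^2=\|v\|^2+\theta^{-2}\|f\mathfrak Av\|^2.$$
By (A1), every element of $\mathfrak A$ is bounded in this norm. On the range of $e$ the norm is comparable to $\|v\|$, and on the range of $f$ it is comparable to $\|v\|/\theta$. Everywhere, $\|v\|_*\lesssim\|v\|/\theta$.

Identify these Hilbert spaces isometrically with one space $\tilde{\mathcal H}$, and mark limits there with a tilde. Under an identification $A$, Kraus operators transform as $AKA^{-1}$ and states as $A\rho A^\dagger$. Eigenvalues are unchanged, so items 1–3 also hold in this limit.

For $v$ in the range of $f$ we have $\|(1-f)K_jv\|=o(\|v\|)$. Hence $\tilde F=\tilde f\tilde{\mathcal H}$ is invariant. Give $\tilde F$ the limit of the inner products $\theta^{-2}\langle\cdot,\cdot\rangle$. The restrictions $B_j=\tilde K_j|_{\tilde F}$ then satisfy $\sum_jB_j^\dagger B_j=1$.

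The operator $\rho'/\mu^2$ is bounded in the new norm. Call its limit $\chi$. Equation (5) becomes
$$\tilde{\mathcal T}\chi-\chi=\tilde\Theta,\tag{6}$$
where $\tilde\Theta$ is supported on $\tilde F$ and has trace zero there. In particular, the image $\bar\chi$ of $\chi$ on $\tilde{\mathcal H}/\tilde F$ is fixed by the induced map $\bar{\mathcal T}$.

*Step 3: $\bar\chi$ is positive semidefinite.* In the original norm, $\rho'/\mu^2$ and $e\rho e^\dagger/\mu^2$ have the same limit, because $E$ is invariant. By Eq. (5), this limit is stationary. So, for each fixed $t$,
$$e\mathcal T^t(e\rho e^\dagger)e^\dagger-e\rho e^\dagger=o(\mu^2).$$
The two norms are comparable on the range of $e$. Hence $X=\tilde e\chi\tilde e^\dagger\ge0$ satisfies $\tilde e\tilde{\mathcal T}^t(X)\tilde e^\dagger=X$ for all $t$.

It follows that $\bar{\mathcal T}^t(\bar X-\bar\chi)$ always has zero $\tilde e$-block. It therefore evolves by the compression in item 3 and tends to zero. Thus $\bar\chi=\lim_t\bar{\mathcal T}^t\bar X\ge0$.

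*Step 4: The outflow is a sum of squares.* There is a projection $P$ onto $\tilde F$ such that
$$\sum_jB_j^\dagger P\tilde K_j=P.$$
To find it, write $P=\tilde f+Y$ with $Y$ vanishing on $\tilde F$. The resulting linear equation for $Y$ is solvable by item 2.

Put $C_j=P\tilde K_j-B_jP$. Expanding gives
$$\sum_jC_j^\dagger C_j=\sum_j\tilde K_j^\dagger P^\dagger P\tilde K_j-P^\dagger P.$$
By Eq. (6), $\sum_j\operatorname{Tr}C_j\chi C_j^\dagger=\operatorname{Tr}\tilde\Theta=0$. Each $C_j$ vanishes on $\tilde F$, and $\bar\chi\ge0$. So each $C_j$ vanishes on the preimage $W$ of the support of $\bar\chi$.

The support of a positive fixed point is invariant, so $W$ is invariant. Therefore $P$ commutes on $W$ with every $\tilde a$, $a\in\mathfrak A$. The range of $X$ lies in $\tilde eW\subseteq W$, and for $v$ in this range,
$$\tilde f\tilde av=P\tilde f\tilde a\tilde ev=\tilde f\tilde a\tilde ePv=0.$$
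This says that $\|fae\rho^{1/2}\|=o(\theta\mu)$ for every $a\in\mathfrak A$, contrary to the hypothesis. ∎

**Lemma 4.** *If $E$ has multiplicity one and the states $\rho$ are positive definite, then*
$$\theta\mu\lesssim\|e\mathfrak Af\rho^{1/2}\|\lesssim\theta\mu.$$

*Proof.* By (A2), every limit point of $e\rho e^\dagger/\mu^2$ has a nonzero invariant support inside $E$. Since $E$ is minimal, that support is $E$. Hence $\mu^2ee^\dagger\lesssim e\rho e^\dagger$, and Lemma 3 gives the first inequality.

For the second, reverse time. Put $\hat a=\rho^{1/2}a^\dagger\rho^{-1/2}$. The $\hat K_j$ define channels with stationary states $\rho$, and we may assume they converge. The operation $a\mapsto\hat a$ reverses products, conjugates traces, and satisfies $\|\hat a\rho^{1/2}\|=\|a\rho^{1/2}\|$.

Traces of products determine composition factors, so the factors of the reversed limit are the adjoints of the original factors. Taking adjoints preserves spectral radii, and hence transience. Thus $\hat e,\hat f$ again belong to a sector of multiplicity one and its complement. Applying the first inequality to them gives
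$$\|e\mathfrak Af\rho^{1/2}\|=\|\hat f\hat{\mathfrak A}\hat e\rho^{1/2}\|\le\|\hat f\hat{\mathfrak A}\hat e\|\,\mu\lesssim\|\hat e\hat{\mathfrak A}\hat f\rho^{1/2}\|=\|f\mathfrak Ae\rho^{1/2}\|\le\theta\mu.\qquad∎$$

## VI. The Synchronization Dimension Theorem

**Theorem 1** (Synchronization Dimension Theorem).

1. *Every $N$-state $\epsilon$-machine satisfies $N\le D(M)\le2N$.*
2. *A complete $\epsilon$-machine has $D(M)=N$ if and only if its minimal images are pairwise disjoint.*
3. *For $k\ge5$, every $k$-grid machine has $D(M)=2N$.*

Equation (1) and Props. 2 and 3 give Claim 1 and sufficiency in Claim 2. For the two lower bounds, we enlarge the source so that a symmetry exchanges the true path with its competitors. This symmetry preserves amplitudes up to constant factors. Flux balance then prevents the stationary state from concentrating on the true path.

### The lifted source

Let $M$ be complete, and list one minimal image as a tuple $\sigma^*=(\sigma_1^*,\dots,\sigma_r^*)$. Let $\Sigma$ be the set of tuples $\sigma^*w$, where words act on each entry. The *lifted source* moves from $\sigma$ to $\sigma x$ with probability $p(x|\sigma_1)$, so its first entry is the original source. It is irreducible, by the recurrence argument in Prop. 3. Every minimal image is listed by some tuple.

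For a permutation $g$, write $(\sigma g)_i=\sigma_{g(i)}$. The permutations with $\sigma^*g\in\Sigma$ form a group $G$, which acts on $\Sigma$ and commutes with the transitions. This group is transitive. To see this, apply a word taking $\sigma_1^*$ to $\sigma_i^*$, and then a word of rank $r$ fixing $\sigma^*$. The result is a reordering of $\sigma^*$ that begins with $\sigma_i^*$.

Suppose that dimension $d$ suffices. Take forgetful observers with errors tending to zero, whose Kraus operators $K_{x,j}$, $j\le d^2$, and measurements converge. On $\mathcal H=\mathbb C^\Sigma\otimes\mathbb C^d$, let $\mathcal T$ have Kraus operators
$$\sqrt{p(x|\sigma_1)}\;|\sigma x\rangle\langle\sigma|\otimes K_{x,j}.$$
Its stationary states $\rho$ are block diagonal and positive definite, and we may assume they converge. We apply Sec. V to this sequence, with four observations.

First, the resets make $\{K_{x,j}\}_j$ span all $d\times d$ matrices. The Kraus operators of $\mathcal T$ therefore generate all operators on $\mathcal H$. So $\theta>0$ whenever $F\ne0$.

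Second, each minimal subspace is spanned by its images under the Kraus operators, so it is a direct sum of fibers over $\Sigma$. All of these fibers are nonzero, by irreducibility and trace preservation. Maps commuting with the Kraus operators preserve the fibers. We write $\mathcal R_\sigma\subseteq\mathbb C^d$ for the fibers of $\mathcal R$.

Third, the unitary $U_g:|\sigma\rangle\otimes v\mapsto|\sigma g\rangle\otimes v$ conjugates each Kraus operator to a fixed positive multiple of another. Thus it normalizes $\mathfrak A$, permutes the sectors, and changes the norms in (A1) by bounded factors. In particular, $\mathcal R_{\sigma g}=\mathcal R_\sigma$.

Fourth, let $Q_s$ be the eigenspace of $\Pi_s^0$ with eigenvalue $1$. These spaces are mutually orthogonal. Since the errors vanish, Lemma 1 gives
$$0\ne\operatorname{supp}\rho_\sigma^0\subseteq Q_{\sigma_1}\qquad\text{for all }\sigma.\tag{7}$$

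### Sectors of the grid machine

The next lemma limits what a small observer can retain. Its last step is a version of the no-programming argument of Nielsen and Chuang [15].

**Lemma 5.** *Let $M$ be a $k$-grid machine with $k\ge5$, and let $d<2k^2$. Then*
$$\mathcal R=R_0\oplus R_1\oplus\dots\oplus R_\ell,\qquad\ell<2k,$$
*where $R_1,\dots,R_\ell$ are sectors of multiplicity one, permuted transitively by $G$, and $R_0$ is a sum of sectors on which every $U_g$ commutes with $\mathcal N$.*

*Proof.* Take $\sigma_i^*=(i,i)$. Then $G=\mathrm{Alt}(k)$, and the tuples are the pairs $\sigma=(h_1,h_2)\in G^2$, with $\sigma_i=(h_1i,h_2i)$ and $\sigma g=(h_1g,h_2g)$. Write $Y\in\mathcal N$ as $(Y_\sigma)$. Then $G$ acts on $\mathcal N$ by $(\alpha_gY)_\sigma=Y_{\sigma g}$, which is conjugation by $U_g$.

Suppose $\sigma$ and $\sigma'$ have the same component $h_c$. Then $\sigma x=\sigma'x$ for $x=(c,1,1)$. For $v\in\mathcal R_\sigma$ and $v'\in\mathcal R_{\sigma'}$, trace preservation gives
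$$\langle v',Y_\sigma v\rangle=\sum_j\langle K^0_{x,j}v',\,Y_{\sigma x}K^0_{x,j}v\rangle=\langle Y_{\sigma'}^\dagger v',v\rangle.\tag{8}$$

For the projection $P\in\mathcal N$ onto a sector, put $W(P,\sigma)=P_\sigma\mathcal R_\sigma$. Its dimension is at least the sector's multiplicity. We have
$$W(P,\sigma)=W(\alpha_{h_c}P,\,\sigma h_c^{-1}),$$
and the $c$th component of $\sigma h_c^{-1}$ is the identity. By Eq. (8), therefore, $W(P,\sigma)\perp W(P',\sigma')$ whenever $\alpha_{h_c}P\ne\alpha_{h'_c}P'$ for some $c$.

The components $h_1$ and $h_2$ can be chosen independently. So an orbit of $\ell$ sectors of multiplicity $n$ occupies at least $n\ell^2$ dimensions of $\mathbb C^d$, orthogonal to those occupied by other orbits. A nontrivial orbit of $\mathrm{Alt}(k)$ has $\ell\ge k$. Since $d<2k^2$, there is at most one nontrivial orbit, and it has $n=1$ and $\ell<2k$.

It remains to consider a fixed sector $P$. Suppose $G$ acts nontrivially on $P\mathcal N\cong M_n(\mathbb C)$. Then $n\ge2$, and the action is faithful because $G$ is simple. Take $\sigma=(1,g)$ and $\sigma'=(1,g')$, with $\gamma=g'^{-1}g\ne1$. Consider
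$$\mathcal I=\{Z\in P\mathcal N:Z_{\sigma'}\mathcal R_{\sigma'}\perp\mathcal R_\sigma\}.$$
This is clearly a right ideal, and it is a left ideal by Eq. (8).

The tuple $\sigma$ shares its first component with $\sigma'$ and its second with $\sigma'\gamma$. Applying Eq. (8) to both pairs shows that $Y-\alpha_\gamma Y\in\mathcal I$ for every $Y\in P\mathcal N$. So $\mathcal I\ne0$, and hence $P\in\mathcal I$. The $k!/2$ spaces $W(P,(1,g))$ are therefore mutually orthogonal. This gives $d\ge k!>2k^2$, a contradiction. ∎

### Proof of the theorem

*Proof of Claim 2.* Suppose $d=N$. By Eq. (7), $Q_s=\mathbb C|s\rangle$ for an orthonormal basis $(|s\rangle)$. Stationarity of $\rho^0$ gives
$$K_{x,j}^0|s\rangle=\xi_j(s,x)\,|sx\rangle.$$
By trace preservation, each $\xi(s,x)=(\xi_j(s,x))_j$ is a unit vector, and
$$\xi(s,x)\perp\xi(t,x)\qquad\text{if }s\ne t\text{ and }sx=tx.\tag{9}$$

The spaces $R_i=\operatorname{span}\{|\sigma\rangle\otimes|\sigma_i\rangle:\sigma\in\Sigma\}$, $1\le i\le r$, are minimal, and $G$ permutes them transitively. Kraus products along a word of rank $r$ map $\mathcal H$ into their sum, so that sum is $\mathcal R$. Also, $\operatorname{supp}\rho^0=R_1$.

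We show that there is only one sector. Let $E$ be the sector containing $R_1$, and suppose $F\ne0$. Let $G_E$ be the stabilizer of $E$. Averaging over $G_E$ before taking spectral projections in (A3), we may assume that $e$ and $f$ commute with $U_g$ for all $g\in G_E$.

The limit of $\sum_{g\in G_E}U_g\rho U_g^\dagger$ is positive definite on $E$. Hence
$$\theta^2\lesssim\sum_{g\in G_E}\|f\mathfrak AeU_g\rho^{1/2}\|^2\lesssim\|f\mathfrak Ae\rho^{1/2}\|^2.$$
Since $\mu\to1$, Lemma 3 gives $\theta\lesssim\|e\mathfrak Af\rho^{1/2}\|$.

On the other hand, conjugating $e,f$ by suitable $U_g$ gives idempotents $e',f'$ for each of the other sectors. Summing over those sectors and using (A4),
$$\|e\mathfrak Af\|\lesssim\sum\|e\mathfrak Ae'\|\lesssim\sum\|f'\mathfrak Ae'\|\lesssim\theta.$$
Since $f\rho^{1/2}\to0$, it follows that $\|e\mathfrak Af\rho^{1/2}\|=o(\theta)$. This is a contradiction.

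Thus all the $R_i$ are isomorphic. An isomorphism $R_1\to R_i$ acts on each fiber by a nonzero scalar $c_\sigma$, and
$$c_{\sigma x}\,\xi(\sigma_1,x)=c_\sigma\,\xi(\sigma_i,x).$$
So, for each $x$, the vectors $\xi(s,x)$ are parallel as $s$ ranges over any minimal image.

Suppose two distinct minimal images $I,I'$ overlap. Then $Iw$ and $I'w$ overlap for every $w$, so these vectors are parallel throughout $(I\cup I')w$. By Eq. (9), no word merges two states of $I\cup I'$. But $|I\cup I'|>r$, which is impossible.

*Proof of Claim 3.* Suppose $d<2k^2$, and decompose $\mathcal R$ as in Lemma 5. By the density theorem, each $U_g|_{R_0}$ is the restriction of the limit of an element of $\mathfrak A$.

We first locate $\rho^0$. By Eq. (7), its support has $k$ mutually orthogonal translates under $G$. The support splits along sectors. Its part in $R_0$ is preserved by every $U_g$, and so is zero. Because $\ell<2k$, the support must be a single sector, say $R_1$.

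Choose idempotents $e_1,f_1$ for $R_1$ and its complement. Conjugate them to obtain $e_i,f_i$ for each $R_i$, $i\geq2$. All the norms $\|f_i\mathfrak Ae_i\|$ are comparable to $\theta=\|f_1\mathfrak Ae_1\|$. The weights $\mu_i=\|e_i\rho^{1/2}\|$ satisfy $\mu_1\to1$ and $\mu_i\to0$ for $i\ge2$. Let $U=U_g$ be the symmetry with $e_2=Ue_1U^{-1}$, and let $m$ be its order.

Next we construct an idempotent $e_0\in\mathfrak A$ for $R_0$ such that
$$Ue_0\in\mathfrak A.\tag{10}$$
Choose $u\in\mathfrak A$ whose limit acts as $U^{-1}$ on $R_0$ and as zero on all other composition factors. After averaging over conjugation by powers of $U$, we may assume that $u$ commutes with $U$. The limit of $Uu$ is then the identity on $R_0$ and is nilpotent on $\mathcal H/R_0$.

Let $e_0$ be the spectral projection of $(Uu)^m=u^m$ for the eigenvalues near $1$. Let $\varphi(z)=z^{(1-m)/m}$ near $1$ and $\varphi(z)=0$ near $0$. Then
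$$u^{m-1}\varphi(u^m)=U(Uu)^{m-1}\varphi\big((Uu)^m\big)=Ue_0,$$
and Eq. (10) follows from (A3).

Finally, we compare fluxes. Lemma 4 and (A4) give
$$\theta\lesssim\|e_1\mathfrak Af_1\rho^{1/2}\|\lesssim\|e_1\mathfrak Ae_0\rho^{1/2}\|+\sum_{i\ge2}\|e_1\mathfrak Ae_i\rho^{1/2}\|.\tag{11}$$
By (A4), the term with index $i\ge2$ is at most a constant times $\|f_i\mathfrak Ae_i\|\mu_i=o(\theta)$. For the remaining term,
$$\|e_1\mathfrak Ae_0\rho^{1/2}\|\overset{(a)}{\lesssim}\|e_2\mathfrak AUe_0\rho^{1/2}\|\overset{(b)}{\lesssim}\|e_2\mathfrak Ae_0\rho^{1/2}\|\overset{(c)}{\lesssim}\|e_2\mathfrak Af_2\rho^{1/2}\|\overset{(d)}{\lesssim}\theta\mu_2=o(\theta).$$
Here (a) comes from multiplying on the left by $U$, (b) from Eq. (10), (c) from (A4), and (d) from Lemma 4. Equation (11) now reads $\theta=o(\theta)$, although $\theta>0$. Hence $D(M)\ge2k^2=2N$. ∎

## VII. Consequences

### A. Small Machines

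**Proposition 4.** *Every two-state $\epsilon$-machine has $D(M)=2$. Every fork machine has $D(M)=4$.*

*Proof.* Exact machines are covered by Prop. 1. In a nonexact two-state machine, each symbol that occurs is emitted by both states and permutes them. So Claim 2 applies. For the fork machine, Claim 2 gives $D(M)>3$, and Prop. 3 gives $D(M)\le4$. ∎

Thus a single qubit can follow the Alternating Biased Coin as accurately as desired, whereas no fixed number of classical bits can.

### B. Recognizing the Minimal Case

**Proposition 5.** *For complete $\epsilon$-machines, whether $D(M)=N$ depends only on the labeled graph and can be decided in polynomial time.*

*Proof.* Write $s\sim t$ if $(s,t)$ is recurrent in the graph of pairs. This relation is computable in polynomial time. It holds exactly when $s$ and $t$ share a minimal image. One direction was shown in Prop. 3. For the other, a recurrent pair returns to itself along a word of rank $r$.

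If the minimal images are disjoint, $\sim$ is transitive. Conversely, suppose $\sim$ is transitive and the minimal images $I,I'$ overlap. Then no two states of $I\cup I'$ can be merged, so $I=I'$. By Claim 2, it therefore suffices to test transitivity. ∎

### C. Prediction

**Proposition 6.** *For every $\gamma>0$ there is an observer of dimension $D(M)$ whose guess $\hat S_L$ satisfies, for all large $L$,*
$$H[X_L|\hat S_L]-h_\mu\le H[S_L|\hat S_L]\le\gamma.$$

*Proof.* The first inequality follows from $H[X_L|\hat S_L]\le H[S_L|\hat S_L]+H[X_L|S_L]$. The second follows from Fano's inequality, applied to a forgetful observer with sufficiently small error. ∎

*Remark.* Definition 3 measures the memory once, at a time unknown to the observer. In Prop. 2 the guess is classical, so it can be read at every step without disturbance.

## VIII. Conclusion

Exact and nonexact machines both permit exponentially fast synchronization, but they make different demands on memory. A nonexact machine defeats every classical memory of fixed size. One qubit beyond the machine's own state space always suffices, and the grid machines show that this doubling cannot be reduced by even one dimension. For complete machines, no extra memory is needed exactly when the minimal images are disjoint.

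We have not found a formula for $D(M)$ between these extremes, or characterized $D(M)=N$ for incomplete machines. Our observers also assume noiseless operations, and they become slower as their error decreases. The best trade-off among dimension, error and synchronization time remains open.
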